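\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\Large\bf One-wayness and the optimality of belief propagation for planted $k$-SAT and Goldreich's function of large arity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that, in several random planted CSPs of large constant arity $k$, an efficient algorithm that beats belief propagation can be turned into one that finds solutions, at any larger density. Specifically, if polynomial-size circuits find a solution at density $\alpha'$ only with vanishing probability, then at density $\alpha<\alpha'$ they cannot estimate the planted assignment better than belief propagation by any fixed amount. This is proved for planted $k$-SAT with $\alpha\le c4^k/k^2$, for Goldreich's function with all but an $O(1/k)$ fraction of the predicates and $\alpha\le c2^k/k^2$, and for XOR-MAJ predicates with at least $k/3$ XOR inputs at every constant density. The two upper limits are within a constant factor of densities at which the hypothesis is false. For these predicates, it follows that one-wayness of Goldreich's function on a random hypergraph with only $n$ outputs gives a collection of linear-stretch pseudorandom generators in $\mathrm{NC}^0$.
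\end{abstract}

\section{Introduction}

This paper studies how well efficient algorithms can estimate the planted solution of a sparse random constraint satisfaction problem (CSP), and ties this question to the one-wayness of Goldreich's function.

Goldreich's function \cite{Go} maps $n$ bits to $\alpha n$ bits by applying one $k$-ary predicate to the edges of a hypergraph. The original proposal takes the rate $\alpha=1$ and a random predicate. On a random hypergraph, inversion is a planted CSP. Building on \cite{AM}, Abbe and Edwards \cite{AE} showed that the normalized logarithm of the number of solutions concentrates around a value $\phi(\alpha)$, for planted $k$-SAT and for a class of predicates. Their aim was to learn at which constant rates the function can be one-way. They suggested that the phase transitions of statistical physics, such as a kink of $\phi$, may mark changes in its computational behavior.

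Statistical physics makes a precise prediction about this behavior. The accuracy of the Bayes estimator should jump at the kink. Efficient algorithms should not notice the jump, and should remain at the accuracy of belief propagation (BP) throughout a hard phase. In models such as planted $k$-SAT this accuracy is small but positive. Ricci-Tersenghi, Semerjian and Zdeborov\'a \cite{RSZ} describe this picture, and single out the problem of proving or refuting the optimality of BP under a complexity hypothesis. Unconditional lower bounds for these CSPs concern restricted algorithms, such as myopic backtracking \cite{CEMT} and statistical queries \cite{FPV}.

The most natural hypothesis is that solutions are hard to find. Reductions from this hypothesis are known at large rates. Bogdanov and Qiao \cite{BQ} invert Goldreich's function from an assignment having correlation $\eps$ with the input, provided that $\alpha$ is large in terms of $k$ and $\eps$. Applebaum \cite{Ap13} turns predictors of the output into inverters. He obtains linear-stretch pseudorandom generators in $\mathrm{NC}^0$ from one-wayness at a sufficiently large constant rate. The search-to-decision reduction of Tan and Vasudevan \cite{TV} handles every predicate, and multiplies the number of outputs by a polynomial in $n$. In \cite{Ap17}, such generators are built from almost regular local functions that are exponentially hard. In a different setting, Nagda and Wein \cite{NW} amplify weak testing to strong testing in Gaussian models. These results do not determine the best efficient accuracy at a given constant rate, and they draw no conclusion from ordinary one-wayness at $\alpha=1$.

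We prove the implication
\[
\text{hard to solve at some rate $\alpha'>\alpha$}\quad\Longrightarrow\quad\text{BP is optimal at rate $\alpha$}
\]
for polynomial-size circuits and large constant $k$. It holds for planted $k$-SAT up to rate $c4^k/k^2$, for almost every predicate up to rate $c2^k/k^2$, and for the XOR-MAJ predicates defined below at every rate. The gap $\alpha'-\alpha$ can be arbitrarily small, however small the improvement over BP. A converse holds once $\alpha\ge2$ for the predicates, or $\alpha\ge2^{k+1}$ for $k$-SAT. In that range, beating BP and finding a solution are therefore equivalent, up to an arbitrarily small change of rate.

For the same predicates, this gives a cryptographic meaning to the count studied in \cite{AE}. Just below rate $1$ there are exponentially many preimages, and so the output has an entropy deficit. If the function is one-way at rate $1$, efficient observers miss a linear part of this deficit. We convert that part into a linear-stretch generator in $\mathrm{NC}^0$.

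The reduction cannot simply run BP from the improved estimate, since BP contracts a small improvement back to its own fixed point. We argue in three steps. First, the best efficient estimator is itself described by a fixed point of density evolution. This is a version for circuits of a theorem of Montanari \cite{Mo} on the Bayes estimator. Second, fixed points that lie strictly above the BP fixed point and increase with the rate must be almost perfectly informative. This is the main step. Third, a local search turns an almost correct assignment into a solution.

\section{Models}

\subsection{Planted CSPs and satisfiability}

Boolean values are written $\pm1$, and a function on $\{\pm1\}^k$ is identified with its multilinear extension. A \emph{model} is a finite family of functions $\psi_y:\{\pm1\}^k\to[0,1]$, $y\in\mathcal Y$, with $\sum_y\psi_y=1$. The instance $F(n,\alpha)$, of \emph{rate} or density $\alpha$, is drawn as follows.
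\begin{itemize}
\item Draw $X\in\{\pm1\}^n$ uniformly.
\item Draw $\lfloor\alpha n\rfloor$ constraints $(e,y)$ independently. Here $e$ is a uniform $k$-tuple of distinct variables, and the label $y$ has probability $\psi_y(X_e)$.
\end{itemize}
An assignment $x$ \emph{violates} $(e,y)$ if $\psi_y(x_e)=0$. It is a \emph{solution} if it violates no constraint. The \emph{Poisson instance} is drawn in the same way with $\mathrm{Poisson}(\alpha n)$ constraints.

In planted $k$-SAT, the label $y\in\{\pm1\}^k$ is the pattern forbidden by the clause:
\[
\psi_y(x)=\rho\,\mathbf 1\{x\ne y\},\qquad \rho=1/(2^k-1).
\]

An \emph{efficient} algorithm is a family of randomized circuits of size polynomial in $n$. The model and the rate stay fixed as $n$ grows. Logarithms are natural unless a base is shown.

\begin{dfn}
A model is \emph{hard at rate $\alpha$} if every efficient algorithm finds a solution of $F(n,\alpha)$ with probability tending to $0$.
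\end{dfn}

\subsection{Goldreich's function}

For a predicate $\chi:\{\pm1\}^k\to\{\pm1\}$, take $\psi_y=(1+y\chi)/2$ with $y=\pm1$. The labels form the output of Goldreich's function, and the solutions are its preimages. One-wayness against circuits implies hardness in the above sense. For these models we set $\rho=1$. In all models we write $\beta=\alpha\rho$.

We treat two kinds of predicates. An \emph{XOR-MAJ} predicate \cite{AL} is here
\[
\chi(x)=x_1\cdots x_r\,\mathrm{Maj}(x_{r+1},\dots,x_k),\qquad k/3\le r<k,
\]
with ties broken to $+1$. A \emph{typical} predicate is one that satisfies two quasirandomness conditions, given in Appendix \ref{app:models}. We show there that a uniformly random predicate is typical with probability $1-O(1/k)$.

\subsection{Belief propagation}

A \emph{channel} is a probability measure $\pi$ on $[-1,1]$ with mean zero. Its \emph{joint law} is that of $(x,m)$, where $m\sim\pi$ and $x$ is a sign with $\E[x\mid m]=m$. Put $q(\pi)=\E m^2$. We write $\pi\preceq\pi'$ if $\int\varphi\,d\pi\le\int\varphi\,d\pi'$ for all continuous convex $\varphi$. By Strassen's theorem, this means that the two can be coupled with $\E[m'\mid m]=m$.

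Consider a \emph{star}. Its root carries a uniform sign and lies in $d\sim\mathrm{Poisson}(\alpha k)$ constraints, at a uniform position in each. The other positions hold distinct leaves $u$, carrying independent pairs $(x_u,m_u)$ with the joint law of $\pi$. The labels are drawn from $\psi$. \emph{Density evolution} maps $\pi$ to the law $T_\alpha\pi$ of the posterior mean of the root sign, given the positions, the labels and the $m_u$.

Explicitly, for labels $\mathbf y$ and leaf values $\mathbf m=(\mathbf m_1,\dots,\mathbf m_d)$, put
\[
z_\pm(\mathbf y,\mathbf m)=\tfrac12\prod_{l=1}^d\psi_{y_l}(\pm1,\mathbf m_l),\qquad z=z_++z_-,\qquad \xi=\frac{z_+-z_-}{z}.
\]
Here $\pm1$ is placed at the position of the root, and $\xi=0$ if $z=0$. Then
\begin{equation}\label{eq:T}
\int\varphi\,dT_\alpha\pi=\E\sum_{\mathbf y}z\,\varphi(\xi),
\end{equation}
where the leaf values are i.i.d.\ from $\pi$. This formula defines a channel for every probability measure $\pi$ on $[-1,1]$, and it is weakly continuous in $(\alpha,\pi)$.

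For convex $\varphi$, the function $z\varphi(\xi)$ is convex in each leaf value. So $T_\alpha$ preserves $\preceq$, and $T_\alpha^t\delta_0$ increases to the least fixed point $\pi_{\BP}=\pi_{\BP}(\alpha)$. If $B$ is the output of $t$ rounds of BP, the empirical law of the pairs $(X_v,B_v)$ converges in probability to the joint law of $T_\alpha^t\delta_0$; see \cite{MM}.

For a continuous payoff $f:\{\pm1\}\times[-1,1]\to\mathbb R$, let
\[
V_f(\pi)=\int\max_{\sigma\in[-1,1]}\Big(\tfrac{1+m}2f(1,\sigma)+\tfrac{1-m}2f(-1,\sigma)\Big)\,\pi(dm).
\]
BP, followed by the best decision at each variable, comes arbitrarily close to the average payoff $V_f(\pi_{\BP})$.

\begin{dfn}
\emph{BP is optimal at rate $\alpha$} if, for every efficient algorithm that maps $F(n,\alpha)$ to $A\in[-1,1]^n$, every continuous payoff $f$ and every $\eps>0$,
\[
\pp\Big[\frac1n\sum_vf(X_v,A_v)\ge V_f(\pi_{\BP})+\eps\Big]\to0 .
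\]
\end{dfn}

This covers both the fraction of correct bits and the mean squared error.

\section{Overview of results}

In the following statements $k_0,c_0,C_0$ are positive absolute constants.

\subsection{Optimality of belief propagation for planted satisfiability}

\begin{theorem}\label{thm:sat}
Consider planted $k$-SAT with $k\ge k_0$, and let $0<\alpha\le c_04^k/k^2$.
\begin{enumerate}
\item[(a)] If the model is hard at some rate $\alpha'>\alpha$, then BP is optimal at rate $\alpha$.
\item[(b)] If BP is optimal at rate $\alpha$ and $\alpha\ge2^{k+1}$, then the model is hard at rate $\alpha$.
\end{enumerate}
Moreover, the model is not hard at any rate above $C_04^k/k^2$.
\end{theorem}

\subsection{Optimality and pseudorandomness for Goldreich's function}

\begin{theorem}\label{thm:gold}
Let $k\ge k_0$. Suppose that $\chi$ is typical and $0<\alpha\le c_02^k/k^2$, or that $\chi$ is XOR-MAJ and $\alpha>0$.
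\begin{enumerate}
\item[(a)] If the model is hard at some rate $\alpha'>\alpha$, then BP is optimal at rate $\alpha$. In addition, given $F(n,\alpha)$ and a fresh random tuple $e$, every efficient algorithm guesses $\chi(X_e)$ with probability at most $(1+\sqrt\tau)/2+o(1)$. Here $\tau=O(k2^{-k})$ for typical predicates and $\tau=0$ for XOR-MAJ.
\item[(b)] If BP is optimal at rate $\alpha$ and $\alpha\ge2$, then the model is hard at rate $\alpha$.
\end{enumerate}
Moreover, for typical $\chi$ the model is not hard at any rate above $C_02^k/k^2$.
\end{theorem}

For XOR-MAJ we have $\pi_{\BP}=\delta_0$. Thus one-wayness at one rate rules out, at all smaller rates, every constant advantage in guessing the input bits or the next output bit.

A \emph{collection of linear-stretch pseudorandom generators in $\mathrm{NC}^0$} is a polynomial-time samplable distribution of circuits with three properties. Each circuit maps $\ell$ bits to at least $(1+c)\ell$ bits, for a constant $c>0$. Each output bit depends on a bounded number of seed bits. Finally, efficient algorithms that are given the circuit distinguish its output from a uniform string only with negligible advantage.

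\begin{theorem}\label{thm:prg}
Let $k\ge k_0$ and let $\chi$ be typical or XOR-MAJ. If the model is hard at some rate $\alpha'\ge1$, then there is a collection of linear-stretch pseudorandom generators in $\mathrm{NC}^0$. In particular, this holds if Goldreich's function with predicate $\chi$ and $n$ random edges is one-way against circuits.
\end{theorem}

Theorems \ref{thm:sat} and \ref{thm:gold} are proved in Section \ref{sec:proofs}, with three lemmas deferred to Appendices \ref{app:models}--\ref{app:search}. The bound on guessing $\chi(X_e)$ and Theorem \ref{thm:prg} are proved in Appendix \ref{app:prg}.

\section{An overview of the proofs}\label{sec:proofs}

\subsection{Efficient estimators and fixed points}

A \emph{pin} is a pair $(u,X_u)$, where $u$ is a fresh uniform variable. An \emph{estimator} is an efficient algorithm that receives the instance and a bounded number of pins, and outputs $B\in[-1,1]^n$. The values of the pins can be guessed, which costs a constant factor in any success probability.

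The \emph{risk} of $B$ is $r_n(B)=\E(B_v-X_v)^2$, with $v$ uniform. We call $B$ \emph{$\delta$-optimal} along an infinite set $\mathcal N$ of sizes if $\limsup_{\mathcal N}(r_n(B)-r_n(B'))\le\delta$ for every estimator $B'$.

Every infinite set of sizes has an infinite subset along which $\delta$-optimal estimators exist for all $\delta>0$. Indeed, pass to a subsequence on which the least risk of circuits of size $n^c$ with $c$ pins converges for each integer $c$. The limits decrease in $c$, so it suffices to take $c$ large.

A \emph{test} is an efficient algorithm with values in $[-1,1]$. Besides its arguments, it sees the instance, the output of $B$ and a bounded number of further pins. The next lemma combines the pinning idea of \cite{Mo} with the boosting argument behind computational regularity and multicalibration \cite{TTV,HKRR}. It applies both to $F(n,\alpha)$ and to the Poisson instance.

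\begin{lemma}\label{lem:indep}
Let $B$ be $\delta$-optimal along $\mathcal N$. For uniform $v$ and every test $D(v)$,
\begin{equation}\label{eq:orth}
\limsup_{\mathcal N}\big|\E[D(v)(X_v-B_v)]\big|\le\sqrt\delta .
\end{equation}
More generally, let $\mathbf u=(u_1,\dots,u_d)$ be independent uniform variables, and let $\tilde X_1,\dots,\tilde X_d$ be signs drawn independently with means $B_{u_1},\dots,B_{u_d}$. For every test $D(\mathbf u,\mathbf x)$,
\[
\limsup_{\mathcal N}\big|\E D(\mathbf u,X_{\mathbf u})-\E D(\mathbf u,\tilde X)\big|\le d\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Clipping $B_v+tD(v)$ to $[-1,1]$ gives an estimator of risk at most
\[
r_n(B)-2t\,\E[D(v)(X_v-B_v)]+t^2 .
\]
The choices $t=\pm\sqrt\delta$ give \eqref{eq:orth}.

Now replace the $X_{u_i}$ by the $\tilde X_i$ one at a time. Step $i$ changes the expectation by $\E[\frac12(D_+-D_-)(B_{u_i}-X_{u_i})]$, where $D_\pm$ is $D$ with its $i$th sign set to $\pm1$. The function $\frac12(D_+-D_-)$ is a test of $u_i$: it samples the signs already replaced, and obtains the others as pins. So \eqref{eq:orth} applies at each step.
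\end{proof}

Fix metrics for weak convergence on the compact spaces of laws that appear below. A channel $\pi$ is \emph{attainable at rate $\alpha$} if the following holds for every $\eps>0$. Some estimator $B$ for the Poisson instance brings the empirical law of $(X_v,B_v)$ within $\eps$ of the joint law of $\pi$, with probability not tending to $0$. The attainable channels form a closed set that contains $\pi_{\BP}$. This set grows with $\alpha$, because constraints can be discarded at random.

\begin{lemma}\label{lem:cavity}
Let $\mathcal M$ be the set of laws of triples $(x,m,\sigma)\in\{\pm1\}\times[-1,1]^2$ such that $\E[x\mid m,\sigma]=m$ and the law of $m$ is fixed by $T_\alpha$.
\begin{enumerate}
\item[(a)] Let $A$ be an estimator for the Poisson instance of rate $\alpha$. Suppose that the empirical law of $(X_v,A_v)$ lies in a closed set $\mathcal K$ with probability not tending to $0$. Then there is a law in $\mathcal M$ whose $(x,\sigma)$-marginal lies in $\mathcal K$ and whose $m$-marginal is attainable at rate $\alpha$.
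\item[(b)] If $\pi$ is attainable at rate $\alpha$, then so is some fixed point $\pi'\succeq\pi$ of $T_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\mathcal N$ along which the probability in (a) is bounded below and $\delta$-optimal estimators exist for all $\delta$. Let $B$ be $\delta$-optimal. We write $a\approx b$ if $\limsup_{\mathcal N}|a-b|$ is bounded by a function of $\delta$ that tends to $0$ with $\delta$.

The bounds of Lemma \ref{lem:indep} do not depend on the test. They therefore extend to functions that tests approximate arbitrarily well in $L^1$. In particular we may use a Poisson number of pins, and continuous functions of empirical laws.

\emph{Resampling one variable.} Let $v$ be uniform. Obtain $(X',F')$ from $(X,F)$ by resampling $X_v$, replacing the constraints that contain $v$ by a fresh Poisson sample, and shuffling the list. The two pairs are exchangeable. Let $B'$ be the output of the same estimator on $F'$, with fresh pins and coins.

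Given $F$ and $v$, a test can generate $(F',B')$ up to $o(1)$ in total variation. It draws $X'_v$ and $\mathrm{Poisson}(\alpha k)$ constraints whose other variables are pins, and it draws their labels from $\psi$. Pins for $X$ are also pins for $X'$ unless they hit $v$. In the same way, a test can generate $(F,B)$ from $F'$ and $v$.

Let $u$ be another uniform variable. We apply \eqref{eq:orth} with the test $(B_u-B'_u)/2$, once for $B$ and once for $B'$. Subtracting gives
\begin{equation}\label{eq:same}
\E(B_u-B'_u)^2\approx0 .
\end{equation}

\emph{The estimate at $v$.} Condition on $X',F',B',v$. Then $X_v$ is a uniform sign, and $v$ lies in $d\sim\mathrm{Poisson}(\alpha k)$ constraints of $F$, at uniform positions. Up to $o(1)$ in total variation, their other variables $\mathbf u$ are independent and uniform. Let $G$ be an efficient function of $(F,F',B,B',v)$ with values in $[-1,1]$. Then
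\begin{equation}\label{eq:star}
\E\big[G\,\mathbf 1\{X_v=\pm1\}\big]=\E\sum_{\mathbf y}G\,z_\pm(\mathbf y,X'_{\mathbf u})\approx\E\sum_{\mathbf y}G\,z_\pm(\mathbf y,B'_{\mathbf u}).
\end{equation}
In these sums, $F$ is built from $F'$ using the variables $\mathbf u$ and the labels $\mathbf y$, and $B$ is computed on that $F$.

To justify the last step, fix $d$, the positions and $\mathbf y$. Then $G\,z_\pm(\mathbf y,\mathbf x)$ is a test for $(F',B')$, and it is multilinear in $\mathbf x$. By Lemma \ref{lem:indep} and dominated convergence, the total error is at most $\E[dk|\mathcal Y|^d]\sqrt\delta$.

Put $\xi=\xi(\mathbf y,B'_{\mathbf u})$. Applying \eqref{eq:star} to $G$ and to $G\xi$ gives $\E[G(X_v-\xi)]\approx0$. We also have $\E[G(X_v-B_v)]\approx0$ by \eqref{eq:orth}, since $G$ can be generated as a test for $(F,B)$. The choice $G=(\xi-B_v)/2$ yields
\begin{equation}\label{eq:root}
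\E(\xi-B_v)^2\approx0 .
\end{equation}

\emph{The fixed point equation.} Let $\Pi,\Pi'$ be the empirical laws of the entries of $B,B'$. For continuous $\varphi$, put $h(\pi)=\int\varphi\,d(\pi-T_\alpha\pi)$. This is a uniformly continuous function of $\pi$. By \eqref{eq:same} and \eqref{eq:root}, and then by \eqref{eq:star} and \eqref{eq:T},
\[
\E\Big[h(\Pi)\!\int\!\varphi\,d\Pi\Big]=\E[h(\Pi)\varphi(B_v)]\approx\E[h(\Pi')\varphi(\xi)]\approx\E\Big[h(\Pi')\!\int\!\varphi\,dT_\alpha\Pi'\Big].
\]
Since $\Pi$ and $\Pi'$ have the same law, $\E h(\Pi)^2\approx0$. For continuous $\varphi$ on $[-1,1]^2$, Lemma \ref{lem:indep} with $d=2$ also gives
\[
\E\Big(\frac1n\sum_v\varphi(B_v,A_v)(X_v-B_v)\Big)^2\approx0 .
\]
The set $\mathcal M$ is the common zero set of these two families of continuous functionals. By compactness, the empirical law $\mu$ of $(X_v,B_v,A_v)$ satisfies $\E\,\mathrm{dist}(\mu,\mathcal M)\approx0$.

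\emph{Conclusion.} Given $j$, cover $\mathcal M$ by finitely many balls of radius $1/j$ centered in $\mathcal M$, and take $\delta$ small. There is then a center $\mu_j$ such that, with probability not tending to $0$, the law $\mu$ is within $2/j$ of $\mu_j$ and has its $(x,\sigma)$-marginal in $\mathcal K$. Any limit point of the $\mu_j$ proves (a).

For (b), apply (a) to closed balls shrinking to the joint law of $\pi$, and take a limit point again. In the limit, $\sigma\sim\pi$ and $\sigma=\E[x\mid\sigma]=\E[m\mid\sigma]$.
\end{proof}

\subsection{Fixed points that increase with the rate}

From now on the model is planted $k$-SAT, a typical predicate or an XOR-MAJ predicate. We assume throughout that $k$ exceeds a large absolute constant.

We split $T_\alpha$ into a constraint step and a variable step. For a position $i$ and a label $y$, write $\psi_y(x,\mathbf m)=a+xb$. Here $x$ is in position $i$ and the other entries are i.i.d.\ from a channel $\pi$. Define a measure $\nu_\pi$ on $[-1,1]$ by
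\[
\int\varphi\,d\nu_\pi=\sum_{i,y}\E[a\,\varphi(b/a)],\qquad\text{and put}\quad\Lambda(\pi)=\int t^2\,\nu_\pi(dt).
\]
Each position contributes a probability measure with mean zero. For convex $\varphi$ the integral is monotone under $\preceq$, because $a\varphi(b/a)$ is convex in each entry of $\mathbf m$.

For a finite measure $\nu$ with mean zero, let $\mathsf P(\nu)$ be the law of the posterior mean of a uniform sign $x$, given a Poisson process of intensity $(1+xt)\nu(dt)$. Then $T_\alpha\pi=\mathsf P(\alpha\nu_\pi)$.

We need two more pieces of notation. For real $\omega$ put
\[
g_\omega(t)=(1+t)^{(1+\ii\omega)/2}(1-t)^{(1-\ii\omega)/2}.
\]
For $i\ne j$, let $\theta_{ij}(\pi)=\sum_y\E[b^2/a]$, where $a,b$ refer to position $j$ and the entry in position $i$ is replaced by a uniform sign. The next lemma, proved in Appendix \ref{app:models}, collects what we use about the constraint step.

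\begin{lemma}\label{lem:models}
There is an absolute constant $L\ge1$ with the following property. Each model has a polynomial $W$, of degree less than $k$ and with nonnegative coefficients, such that for all channels $\pi\preceq\pi'$, with $q=q(\pi)$ and $q'=q(\pi')$:
\begin{enumerate}
\item[(W1)] $W(q)\le\Lambda(\pi)\le LW(q)$ and $\Lambda(\pi')-\Lambda(\pi)\ge\frac14(W(q')-W(q))$.
\item[(W2)] $W(1)\ge\rho k/L$ and $W'(q)\ge kW(q)/L$. For XOR-MAJ, $qW'(q)\ge kW(q)/L$.
\item[(W3)] If $q\ge1-k^{-1/3}$ and $|\omega|\le\log k$, then $|\im\int g_\omega\,d\nu_\pi|\le\Lambda(\pi)/(2\log k)$.
\item[(W4)] For $k$-SAT and typical predicates, $W(0)\ge\rho k2^{-k}/L$ and
\[
kW(q)+\sum_{i\ne j}\theta_{ij}(\pi)\le L\rho k^22^{-k}(1+q)^k .
\]
\end{enumerate}
For a predicate, $W(1)$ is its total influence.
\end{lemma}

Set $M=256L^2$. Put $q_0=0$ for XOR-MAJ, and $q_0=M/k$ for the other two models. The following is the main lemma. It places no restriction on the rates.

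\begin{lemma}\label{lem:growth}
Let $\pi_0\preceq\pi_1\preceq\pi_2\preceq\pi_3$ be fixed points at rates $\alpha_0<\alpha_1<\alpha_2<\alpha_3$. If $q(\pi_0)>q_0$, then $1-q(\pi_3)\le4M/k$.
\end{lemma}

\begin{proof}
\emph{The variable step.} Let $m\sim\mathsf P(\nu)$. Take as reference a Poisson process $(t_l)$ of intensity $\nu$. Given $x=\pm1$, the observation has density $R_\pm=\prod_l(1\pm t_l)$. So its unconditional density is $R=(R_++R_-)/2$, and $1\pm m=R_\pm/R$. Hence $R\,g_\omega(m)=\prod_lg_\omega(t_l)$, and
\begin{equation}\label{eq:hell}
\E g_\omega(m)=\exp\int(g_\omega-1)\,d\nu .
\end{equation}
Take $\omega=0$. We have $t^2/2\le1-g_0(t)\le t^2$ and $(\E g_0(m))^2\le\E(1-m^2)\le\E g_0(m)$. Therefore
\begin{equation}\label{eq:two}
e^{-2\alpha\Lambda(\pi)}\le1-q(T_\alpha\pi)\le e^{-\alpha\Lambda(\pi)/2}.
\end{equation}

\emph{Comparing two fixed points.} Let $\pi\preceq\pi'$ be fixed points at rates $\alpha<\alpha'$. Write $q=q(\pi)$ and $q'=q(\pi')$, and assume $q>0$. By \eqref{eq:two} and (W1),
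\begin{equation}\label{eq:qW}
q\le2\alpha\Lambda(\pi)\le2L\alpha W(q).
\end{equation}
In particular $\Lambda(\pi)>0$, and so $\Gamma=\alpha'\Lambda(\pi')-\alpha\Lambda(\pi)$ is positive.

For $s\in[0,1]$ let $\nu_s=(1-s)\alpha\nu_\pi+s\alpha'\nu_{\pi'}$, and let $\E_s$ denote expectation under $\mathsf P(\nu_s)$. Adding a point $t$ to the reference process multiplies $R(1-m^2)=R_+R_-/R$ by $(1-t^2)/(1+mt)$. Also
\[
1-\frac{1-t^2}{1+mt}=mt+\frac{(1-m^2)t^2}{1+mt}.
\]
The term $mt$ integrates to zero against $\nu_1-\nu_0$. Differentiating the Poisson series therefore gives
\[
\frac{d}{ds}\E_sm^2=\E_s\Big[(1-m^2)^2\int\frac{t^2}{1+mt}\,(\nu_1-\nu_0)(dt)\Big],
\]
where $m=\pm1$ contributes $0$. The function $t^2/(1+mt)-t^2/8$ is nonnegative and convex in $t$, so its integral against $\nu_1-\nu_0$ is nonnegative. Thus
\[
\frac{d}{ds}\E_sm^2\ge\frac\Gamma8\,\E_s(1-m^2)^2>0 .
\]
It follows that $q'>q$, and that $\E_s(1-m^2)\ge1-q'$ for all $s$.

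By (W1) and the convexity of $W$, we have $\Gamma\ge\frac\alpha4W'(q)(q'-q)$. Integrate over $s$ and cancel $q'-q$. With \eqref{eq:qW} and (W2), this gives
\begin{equation}\label{eq:key}
\min_s\E_s(1-m^2)^2\le\frac{32}{\alpha W'(q)}\le\frac{64L\,W(q)}{qW'(q)}\le\frac{M}{4kq}.
\end{equation}
For XOR-MAJ, the last bound improves to $M/(4k)$.

The left side of \eqref{eq:key} is at least $(1-q')^2$. For the pair $(\pi_0,\pi_1)$ we obtain $q(\pi_1)\ge1/2$. For the pair $(\pi_1,\pi_2)$ we then obtain $1-q(\pi_2)\le\sqrt{M/k}\le k^{-1/3}$.

\emph{Removing the square root.} Now take $(\pi,\pi')=(\pi_2,\pi_3)$. We may assume that $1-q'\ge2/k$. Then \eqref{eq:two} gives $\alpha\Lambda(\pi)\le\alpha'\Lambda(\pi')\le2\log k$. By (W3), $|\im\int g_\omega\,d\nu_s|\le1$ for $|\omega|\le\log k$. So by \eqref{eq:hell}, the real part of $\E_sg_\omega(m)$ is nonnegative for these $\omega$.

Write $m=\tanh h$, so that $g_\omega(m)=e^{\ii\omega h}\sech h$. The identities
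\[
\sech h=\int_{\mathbb R}\frac{e^{\ii\omega h}\,d\omega}{2\cosh(\pi\omega/2)},\qquad -\sech''h=2\sech^3h-\sech h
\]
give, for all $m\in[-1,1]$,
\[
2(1-m^2)^2-(1-m^2)=\int_{\mathbb R}\frac{\omega^2g_\omega(m)\,d\omega}{2\cosh(\pi\omega/2)} .
\]
Since $|g_\omega|\le1$, the range $|\omega|>\log k$ contributes $O(k^{-3/2})$, which is at most $1/k$ in absolute value. Taking expectations and real parts,
\[
\E_s(1-m^2)^2\ge\tfrac12\big(1-q'-1/k\big)\ge\tfrac14(1-q').
\]
Together with \eqref{eq:key}, this proves the lemma.
\end{proof}

The last improvement is needed because a constraint carries a constant amount of information about one variable only when the total uncertainty of its other $k-1$ variables is bounded.

The two remaining lemmas concern the low and the high end of the range of $q$. They are proved in Appendices \ref{app:unique} and \ref{app:search}.

\begin{lemma}\label{lem:unique}
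For $\alpha$ as in Theorems \ref{thm:sat} and \ref{thm:gold}, we have $q(\pi_{\BP})\le q_0$, and $\pi_{\BP}$ is the only fixed point of $T_\alpha$ with $q\le q_0$.
\end{lemma}

\begin{lemma}\label{lem:search}
Let $\alpha\rho\ge1/2$. There is a polynomial-time algorithm such that the following holds with probability $1-o(1)$. Started from any assignment within Hamming distance $n/k^3$ of $X$, it finds a solution of $F(n,\alpha)$.
\end{lemma}

\subsection{From a better estimate to a solution}

\begin{lemma}\label{lem:solve}
If a fixed point $\pi_0$ of $T_{\alpha_0}$ with $q(\pi_0)>q_0$ is attainable at rate $\alpha_0$, then the model is not hard at any rate $\alpha'>\alpha_0$.
\end{lemma}

\begin{proof}
Choose $\alpha_0<\alpha_1<\alpha_2<\alpha_3<\alpha'$. Lemma \ref{lem:cavity}(b) gives attainable fixed points $\pi_0\preceq\pi_1\preceq\pi_2\preceq\pi_3$ at the first four rates. By Lemma \ref{lem:growth}, $q=q(\pi_3)\ge1-4M/k$. Every wrong sign contributes at least $1$ to the squared error. So for any $\eps>1-q$, some estimator at rate $\alpha_3$ gets within Hamming distance $\eps n$ of $X$ with probability not tending to $0$.

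In each model, $\sum_y\max_x\psi_y(x)\le1+\rho$. An estimator that sees $\ell$ constraints and $K$ pins therefore gets this close with probability at most
\[
2^K(1+\rho)^\ell\,2^{-n}\sum_{j\le\eps n}\binom nj .
\]
With high probability $\ell=(1+o(1))\alpha_3n$. Taking $\eps=5M/k$, we conclude that $\alpha_3\rho\ge1/2$.

Now \eqref{eq:two}, (W1) and (W2) give
\[
1-q\le\exp\big(-\alpha_3q^kW(1)/2\big)\le\exp\big(-e^{-5M}k/(4L)\big)<k^{-3}.
\]
So we may take $\eps=k^{-3}$. Given $F(n,\alpha')$, run the corresponding estimator on $\mathrm{Poisson}(\alpha_3n)$ of the constraints, guessing its pins. Then apply Lemma \ref{lem:search} at rate $\alpha'$. The success probability does not tend to $0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sat} and \ref{thm:gold}]
(a) Suppose that BP is not optimal at rate $\alpha$, as witnessed by $A$, $f$ and $\eps$. For each $\alpha_0\in(\alpha,\alpha')$, we can run $A$ on the first $\lfloor\alpha n\rfloor$ constraints of the Poisson instance of rate $\alpha_0$. Lemma \ref{lem:cavity}(a) then gives an attainable fixed point $\pi_0$ at that rate, and a triple $(x,m,\sigma)$ with $m\sim\pi_0$, such that
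\[
V_f(\pi_0)\ge\E f(x,\sigma)\ge V_f(\pi_{\BP}(\alpha))+\eps .
\]
Suppose that all these fixed points had $q\le q_0$. A limit point as $\alpha_0\downarrow\alpha$ would be a fixed point of $T_\alpha$ with $q\le q_0$, different from $\pi_{\BP}(\alpha)$. This contradicts Lemma \ref{lem:unique}. So one of them has $q>q_0$, and by Lemma \ref{lem:solve} the model is not hard at rate $\alpha'$. The bound on guessing $\chi(X_e)$ follows from Lemma \ref{lem:predict}.

(b) Here $\beta\ge2$. Apply optimality to the payoffs $\pm x\sigma$. Since $\sqrt{q_0}<1/10$, any efficiently computed assignment $\sigma$ has $|\langle\sigma,X\rangle|\le n/10$ with high probability. We show that with high probability no such assignment is a solution.

Fix $X$ with $|\sum_vX_v|\le n^{2/3}$, and fix such a $\sigma$. In $k$-SAT, $\sigma$ violates a random constraint with probability at least $\rho(1-0.55^k)$.

For a predicate, let $v$ be uniform and $m=\E[X_v\mid\sigma_v]$. Then $\E m=o(1)$ and $\E m^2\le\E|m|\le1/10$. With $N$ as in Appendix \ref{app:models} and $m_1,\dots,m_k$ independent copies of $m$,
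\[
|\E\chi(\sigma_e)\chi(X_e)|\le\E|\chi(m_1,\dots,m_k)|+o(1)\le\big(\hat\chi(\emptyset)^2+N(1/10)\big)^{1/2}+o(1)\le1/5 .
\]
In all cases the violation probability is at least $2\rho/5$. The expected number of such solutions is thus $O(2^ne^{-4n/5})=o(1)$.

For the last assertions, let $\alpha_0\rho=8LM2^k/k^2$. By \eqref{eq:two}, (W1) and (W4), we have $q(\pi_{\BP}(\alpha_0))\ge1-e^{-4M/k}>q_0$. Since $\pi_{\BP}$ is attainable, Lemma \ref{lem:solve} applies.
\end{proof}

\section{Open problems}

The constant $k_0$ in these proofs is large. It would be interesting to treat the small predicates used in practice. Lemma \ref{lem:cavity} holds for every $k$, so what is missing is an analysis of the fixed points and a final decoding step.

For $k$-SAT and typical predicates, a window of rates of bounded ratio remains between $c_0$ and $C_0$. Closing it seems to require a second-order analysis near the rate at which the BP fixed point jumps.

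The arity is constant throughout, whereas \cite{Go} also allows $k$ of order $\log n$. Our estimators would then need a growing number of pins, and the compactness arguments would have to be made quantitative. Finally, Theorem \ref{thm:prg} says nothing about one-wayness at rates well below $1$, where the function compresses its input.

\appendix

\section{Proof of Lemma \ref{lem:models}}\label{app:models}

\paragraph{Planted $k$-SAT.}
At position $i$ put $p=\prod_{j\ne i}(1+y_jm_j)/2$. Then $a=\rho(1-p/2)$ and $b=-\rho y_ip/2$, so
\[
\frac{b^2}a=\frac{\rho p^2}{4-2p},\qquad \sum_y\E p^2=2\Big(\frac{1+q}2\Big)^{k-1}.
\]
Take $W(q)=\rho k2^{-k}(1+q)^{k-1}$. On $[0,1]$, the function $p^2/(4-2p)$ lies between $p^2/4$ and $p^2/2$, and it stays convex when $p^2/4$ is subtracted. This gives (W1), and (W2) is immediate. Changing the sign of $y_i$ shows that $\nu_\pi$ is symmetric. Since $\im g_\omega$ is odd, (W3) follows. The same computation gives $\theta_{ij}\le\rho((1+q)/2)^{k-2}$, and hence (W4).

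\paragraph{General predicates.}
Let $w_j=\sum_{|S|=j}\hat\chi(S)^2$, and put
\[
N(q)=\sum_{j\ge1}w_jq^j,\qquad W=N'.
\]
At position $i$ write $\chi(x,\mathbf m)=c_i+xd_i$, so that $|c_i|+|d_i|\le1$. Then
\[
\sum_y\frac{b^2}a=\frac{d_i^2}{1-c_i^2},\qquad \sum_i\E d_i^2=W(q),\qquad \E(c_i-\hat\chi(\emptyset))^2\le N(q).
\]
The ratio is at most $|d_i|$, and it is read as $0$ when $|c_i|=1$. Both of our classes have $|\hat\chi(\emptyset)|\le1/4$. Treating $|c|\le1/2$ and $|c|>1/2$ separately, we get
\[
d^2\le\frac{d^2}{1-c^2}\le16\big(d^2+(c-\hat\chi(\emptyset))^2\big).
\]
In particular $\theta_{ij}\le16\sum_{S\ne\emptyset}\hat\chi(S)^2q^{|S\setminus\{i,j\}|}$. Summing over positions,
\begin{equation}\label{eq:fourier}
W\le\Lambda\le16(W+kN),\qquad \sum_{i\ne j}\theta_{ij}\le16(k^2N+2kN'+N'').
\end{equation}

The second derivative of $d^2/(1-c^2)$ in a direction $(\dot c,\dot d)$ is
\[
\frac1{1+c}\Big(\dot d-\frac{d\dot c}{1+c}\Big)^2+\frac1{1-c}\Big(\dot d+\frac{d\dot c}{1-c}\Big)^2 .
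\]
The two shifts of $\dot d$ have opposite signs, so this is at least $\dot d^2/2$. Hence $d^2/(1-c^2)-d^2/4$ is convex. Since $(c_i,d_i)$ is affine in each entry of $\mathbf m$, the second inequality of (W1) follows.

\paragraph{XOR-MAJ.}
Here $w_j=0$ for $j<r$. Thus $kN\le3W$, $qW'\ge(r-1)W$ and $W(1)\ge r$. With \eqref{eq:fourier}, this gives (W1) and (W2).

For (W3) we use two standard facts \cite{OD}. Majority has total influence at most $\sqrt k$, and at least half of its Fourier weight lies on levels $0$ and $1$. The second fact gives $\Lambda\ge W(q)\ge rq^r/2$.

At an XOR position $c_i=0$, so its contribution to $\nu_\pi$ is symmetric. At a majority position $(c_i,d_i)=m_1\cdots m_r\,(\tilde c_i,\tilde d_i)$, where the tildes refer to majority alone. So
\[
\sum_{i>r}\E\frac{d_i^2}{1-c_i^2}\le q^r\sum_{i>r}\E|\tilde d_i|\le q^r\sqrt k=O(\Lambda/\sqrt k).
\]
Each position contributes a measure with mean zero. Also $|\im g_\omega(t)-\omega t|=O((1+\omega^2)t^2)$, by Taylor's formula for $|t|\le1/2$ and trivially otherwise. Hence $|\im\int g_\omega\,d\nu_\pi|=O(\Lambda\log^2k/\sqrt k)$ for $|\omega|\le\log k$, which gives (W3).

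\paragraph{Typical predicates.}
We call $\chi$ \emph{typical} if the following two conditions hold.
\begin{enumerate}
\item[(T1)] $w_0\le k2^{-k}$, and $\frac12\binom{k-1}j\le2^kw_j\le2\binom{k+1}j$ for $1\le j\le k$.
\item[(T2)] $|\im\int g_\omega\,d\nu_\pi|\le2^{-k/30}$ for all channels $\pi$ and all $|\omega|\le\log k$.
\end{enumerate}
By (T1), the functions $N'/k$ and $N''/k^2$ are within absolute constant factors of $2^{-k}(1+q)^k$ on $[0,1]$, and $N$ is at most a constant times this quantity. With \eqref{eq:fourier}, this gives (W1), (W2) and (W4). If $q\ge1-k^{-1/3}$, then $\Lambda\ge q^kW(1)\ge e^{-2k^{2/3}}$, so (T2) gives (W3). This proves Lemma \ref{lem:models}.

\paragraph{Most predicates are typical.}
Let $\chi$ be uniformly random. Then $\E\hat\chi(S)^2=2^{-k}$, and expanding the squares gives
\[
\mathrm{Cov}\big(\hat\chi(S)^2,\hat\chi(S')^2\big)=2\cdot4^{-k}\big(\mathbf 1\{S=S'\}-2^{-k}\big).
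\]
So $2^kw_j$ has mean $\binom kj$ and variance at most $2\binom kj$. Apply Chebyshev's inequality for $0<j<k$, and Markov's inequality for $j=0,k$. Since $\sum_{0<j<k}\binom kj^{-1}=O(1/k)$, condition (T1) fails with probability $O(1/k)$.

For (T2), put $G(s,t)=\im(s^{(1+\ii\omega)/2}t^{(1-\ii\omega)/2})$. Then
\[
\im\int g_\omega\,d\nu_\pi=\sum_{i,y}\E\,G\big(\psi_y(1,\mathbf m),\psi_y(-1,\mathbf m)\big).
\]
Let $\eta=2^{-k/10}$, and replace $G$ by $G_\eta(s,t)=G(s+\eta,t+\eta)$. This changes each term by $O(k\sqrt\eta)$. On $[0,1]^2$ the function $G_\eta$ is antisymmetric. It is $k\eta^{-1/2}$-Lipschitz in each argument and $O(1)$-Lipschitz in $\omega$.

Fix $\pi,\omega,i,y$, and regard the corresponding term as a function of $\chi$. It has mean zero, since negating the $i$th input of $\chi$ exchanges the two arguments. Changing $\chi$ at one point $x$ changes one argument by $\prod_{j\ne i}(1+x_jm_j)/2$, which has mean $2^{1-k}$. The term therefore changes by at most $k\eta^{-1/2}2^{1-k}$. By McDiarmid's inequality, its absolute value exceeds $\sqrt\eta$ with probability at most $2\exp(-\eta^22^k/(2k^2))$.

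It remains to discretize. Round $m$ randomly and without bias to a grid of mesh at most $\eta$ with $O(1/\eta)$ points. Then approximate its law within $\eta$ in total variation by a member of a net of channels on that grid. Round $\omega$ to a grid of the same mesh. These steps change each term by $O(k^2\sqrt\eta)$, and they leave at most $\exp(\eta^{-2})$ choices of $(\pi,\omega,i,y)$. By a union bound, the sum is $O(k^3\sqrt\eta)\le2^{-k/30}$ for all $\pi$ and $\omega$, except with probability $o(1/k)$. \qed

\section{Uniqueness of the low fixed point}\label{app:unique}

We prove Lemma \ref{lem:unique} by comparing two ordered channels through a potential, as in \cite{ACGP}.

For XOR-MAJ, $W(0)=0$. So $\delta_0$ is a fixed point, and it is the only channel with $q=0$.

In the other cases $\beta\le2c_02^k/k^2$. Take $c_0=e^{-M}/(8L^2)$. By (W4), every channel $\pi$ with $q(\pi)\le M/k$ satisfies
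\begin{equation}\label{eq:small}
\alpha kW(q(\pi))+\alpha\sum_{i\ne j}\theta_{ij}(\pi)\le\frac1{4L}.
\end{equation}
For such a channel, \eqref{eq:two} and (W1) give $q(T_\alpha\pi)\le1/k$. By induction, $q(\pi_{\BP})\le q_0$.

Let $\pi$ be any fixed point with $q(\pi)\le q_0$. Since $\pi_{\BP}\preceq\pi$, we can give each leaf of the star a triple $(x_u,m_u,m^0_u)$ with $m_u\sim\pi$, $m^0_u\sim\pi_{\BP}$, $\E[m_u\mid m^0_u]=m^0_u$ and $\E[x_u\mid m_u,m^0_u]=m_u$. Let $H(m)$ be the entropy of a sign with mean $m$, and put
\[
\Delta=\E H(m^0_u)-\E H(m_u)\ge0 .
\]
Both channels are fixed points. So $\Delta$ also equals the mutual information between the root sign and all the $m_u$, given the positions, the labels and all the $m^0_u$.

Condition on the number of constraints and the positions, and apply the chain rule over the leaves. The term of a leaf $u$ is at most $I(O_u;m_u\mid m^0_u)$. Here $O_u$ consists of the root sign, the labels, and the pairs $(m_w,m^0_w)$ for $w\ne u$. Given $x_u$, the observation $O_u$ is independent of $(m_u,m^0_u)$. If $u$ has position $j$ in a constraint where the root has position $i$, then $t=\E[x_u\mid O_u]$ satisfies $\E t^2=\theta_{ij}(\pi)$.

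Let $J(m)$ be the mutual information between $x_u$ and $O_u$ when $x_u$ is given prior mean $m$. Up to an affine function, $J(m)=-\E[(1+mt)\log(1+mt)]$. Hence
\[
J''(m)=-\E\frac{t^2}{1+mt}\ge-\frac{2\theta_{ij}}{1-m^2}=2\theta_{ij}H''(m).
\]
So $2\theta_{ij}H-J$ is concave, and
\[
I(O_u;m_u\mid m^0_u)=\E J(m^0_u)-\E J(m_u)\le2\theta_{ij}\Delta .
\]
The expected number of leaves of each type $(i,j)$ is $\alpha$. By \eqref{eq:small}, $\Delta\le\Delta/2$. Thus $\Delta=0$, and the strict concavity of $H$ gives $\pi=\pi_{\BP}$. \qed

\section{From an approximate solution to a solution}\label{app:search}

We prove Lemma \ref{lem:search}. The algorithm combines bit flipping \cite{SS} with exhaustive search on components of logarithmic size \cite{AK}. Call a set $D$ of variables \emph{connected} if the sets $e\cap D$, over all constraints, form a connected hypergraph on $D$. The algorithm repeats one step: if flipping some connected set of size at most $\log n$ lowers the number $\viol$ of violated constraints, it flips that set.

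Let $X^D$ be $X$ with the set $D$ flipped. A constraint is \emph{$D$-relevant} if $X^{D'}$ violates it for some $D'\subseteq D$. Call $D$ \emph{linked} if it is connected using only $D$-relevant constraints. Let $U(D)$ count the $D$-relevant constraints with $|e\cap D|=1$. Let $V(D)$ be the sum of $|e\cap D|$ over the other $D$-relevant constraints. Then
\begin{equation}\label{eq:UV}
\begin{gathered}
U(D)\le\viol(X^D)\le U(D)+V(D),\\
\sum_{v\in D}\big(\viol(X^D)-\viol(X^{D\setminus v})\big)\ge U(D)-V(D).
\end{gathered}
\end{equation}

Put $\kappa=\beta k\ge k/2$ and $\gamma=1/(8L)$. We claim that the following hold with high probability, where $D$ ranges over the sets of size $s$ with $1\le s\le n/k^2$.
\begin{enumerate}
\item[(i)] $V(D)\le\gamma\kappa s$.
\item[(ii)] If $s\ge n/k^3$, then $2\gamma\kappa s\le U(D)\le3\kappa s$.
\item[(iii)] If $D$ is linked and $s\ge\log n$, then $U(D)\ge2\gamma\kappa s$.
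\item[(iv)] There are $n^{O(1)}$ connected sets of size at most $\log n$.
\end{enumerate}
The Poisson instance has exactly $\lfloor\alpha n\rfloor$ constraints with probability $\Omega(n^{-1/2})$. It therefore suffices to bound the failure probability by $O(1/n)$ in the Poisson instance. We may condition on an $X$ with $|\sum_vX_v|\le n^{2/3}$.

The numbers of $D$-relevant constraints with $|e\cap D|=j$ are independent Poisson variables. Their means are at most $\beta n(2ks/n)^j/j!$. For $j=1$ we have more precisely
\[
4\gamma\kappa s\le\E U(D)\le\kappa s .
\]
Indeed, given that one position holds a variable of $D$, the others avoid $D$ with probability at least $1-1/k$. This gives the lower bound $\kappa s(1-1/k)$ for $k$-SAT. For a predicate it gives $\alpha s(W(1)-2)$, since $W(1)$ is the total influence.

For (i), take $e^\lambda=(n/s)^{1/4}$, so that $t=2kse^\lambda/n\le1$. Then
\[
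\log\E e^{\lambda V(D)}\le\beta n\sum_{j\ge2}t^j/j!\le\beta nt^2\le4\kappa s .
\]
Since $\lambda\ge\frac12\log k$, we get $\pp[V(D)>\gamma\kappa s]\le e^{-(\lambda\gamma-4)\kappa s}\le(s/n)^{3s}$. The union bound is $O(n^{-2})$.

Poisson tail bounds give $\pp[U(D)<2\gamma\kappa s]\le e^{-\gamma\kappa s/2}$ and $\pp[U(D)>3\kappa s]\le e^{-\kappa s}$. There are at most $(ek^3)^s$ sets of size $s\ge n/k^3$, so (ii) follows.

If $D$ is linked, the sum of $|e\cap D|-1$ over the $D$-relevant constraints is at least $s-1$. An exponential moment with $e^\lambda=n/(4k\kappa s)$ bounds the probability of this by $e^s(4k\kappa s/n)^{s-1}$. The bound is trivially true when $\lambda<0$. So the expected number of linked sets of size $s$ is at most $n(30k\kappa)^s$.

Being linked depends only on the constraints with $|e\cap D|\ge2$, and is therefore independent of $U(D)$. Hence (iii) fails with probability at most
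\[
\sum_{s\ge\log n}n(30k\kappa)^se^{-\gamma\kappa s/2}\le\sum_{s\ge\log n}ne^{-2s}=O(1/n).
\]
The same count over all constraints gives at most $n(30\alpha k^2)^s$ connected sets of size $s$ in expectation. Markov's inequality gives (iv).

Assume (i)--(iv). The connected sets of size at most $\log n$ can be listed by growing them one variable at a time, so the algorithm runs in polynomial time.

Enlarge the initial error set to size $\lceil n/k^3\rceil$. Every initially violated constraint is relevant for the enlarged set, so $\viol\le4\kappa n/k^3$ at the start. By \eqref{eq:UV} and (ii), every assignment at distance between $n/(2k^2)$ and $n/k^2$ from $X$ violates at least $\gamma\kappa n/k^2$ constraints, which is more. A step flips at most $\log n$ variables. So the current assignment $X^D$ always has $|D|<n/(2k^2)$.

Suppose that $X^D$ violates a constraint. Split $D$ into components using the $D$-relevant constraints, and let $K$ be the component that meets the violated one. Every $D$-relevant constraint that meets $K$ has $e\cap D\subseteq K$. Hence $K$ is linked, $\viol(X^K)>0$, and flipping a subset of $K$ changes $\viol$ by the same amount at $X^D$ as at $X^K$.

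If $|K|\le\log n$, flipping $K$ lowers $\viol$. Otherwise $U(K)>V(K)$ by (i) and (iii), and by \eqref{eq:UV} flipping a single variable lowers it. So the algorithm stops only at a solution. \qed

\section{A linear-stretch generator from Goldreich's function}\label{app:prg}

Put $\tau=\hat\chi(\emptyset)^2+N(q_0)$. This is $0$ for XOR-MAJ, and $O(k2^{-k})$ for typical predicates by (T1).

\begin{lemma}\label{lem:predict}
Let $\chi$ and $\alpha$ be as in Theorem \ref{thm:gold}, and suppose that BP is optimal at rate $\alpha$. Let $e$ be a fresh random tuple. Every efficient $D=D(F(n,\alpha),e)\in[-1,1]$ satisfies
\[
\E[D\chi(X_e)]\le\sqrt\tau+o(1),\qquad \E\log_2\frac2{1+D\chi(X_e)}\ge1-\tau-o(1).
\]
\end{lemma}

\begin{proof}
Pins can be guessed. So optimality for the squared error shows that every estimator has risk at least $1-q(\pi_{\BP})-o(1)$. Hence, for any $\delta$, the output $B$ of sufficiently many rounds of BP is $\delta$-optimal along all sizes.

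Replacing $D$ by $(1-\eps)D$ makes the logarithmic loss bounded, and raises it by at most $-\log_2(1-\eps)$. By Lemma \ref{lem:indep}, we may then replace $X_e$ in both expectations by independent signs with means $B_e$. The error vanishes with $\delta$.

After this replacement the predicate has conditional mean $\chi(B_e)$. By the convergence of the empirical law of $B$ and Lemma \ref{lem:unique}, $\E\chi(B_e)^2\le\tau+o(1)$. The first bound now follows from the Cauchy--Schwarz inequality. The second follows because expected logarithmic loss is at least the entropy, and a sign with mean $z$ has at least $1-z^2$ bits of entropy.
\end{proof}

We use two published results.
\begin{itemize}
\item \emph{Pseudoentropy} \cite{VZ}. Let $Z$ be a bit and $S$ a jointly distributed string of polynomial length. Suppose that every polynomial-size predictor of $Z$ from $S$ has expected logarithmic loss at least $h$ bits for large $n$. Then for all $c,\eps>0$ and large $n$ there is a bit $\tilde Z$, jointly distributed with $S$, with at least $h-\eps$ bits of entropy given $S$. Circuits of size $n^c$ distinguish $(S,Z)$ from $(S,\tilde Z)$ with advantage at most $n^{-c}$.
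\item \emph{Linear-size hashing} \cite{IKOS,DI}. For $\ell\le n$ there is a polynomial-time samplable universal family of linear maps $\mathbb F_2^n\to\mathbb F_2^\ell$, each computed by $O(n)$ XOR gates of fan-in at most two.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:prg}]
\emph{An entropy gap.} Put $\zeta=e^{-W(1)}$. For a typical predicate, (T1) shows that the Fourier weight above level $0.55k$ is exponentially small in $k$, so $W(1)\le0.6k$. Since $0.6<\log2$, we have $\zeta>\tau$. This also holds for XOR-MAJ, where $\tau=0$.

Choose rational $\alpha<1$, $h<1-\tau$, $h'<\zeta$ and a small rational $\eps>0$ such that
\begin{equation}\label{eq:gap}
\alpha(h-3\eps)+(h'-3\eps)>1 .
\end{equation}
By Theorem \ref{thm:gold}, BP is optimal at rate $\alpha$.

Let $\mathcal G$ be the hypergraph of $F(n,\alpha)$. Let $Z$ list the $\lfloor\alpha n\rfloor$ output bits followed by the $n$ input bits. Consider the logarithmic loss of efficiently predicting $Z_i$ from $(\mathcal G,Z_{<i})$.

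For an output bit, the loss is at least $h$ for large $n$, uniformly in $i$. Indeed, the predictor's input can be formed from the first $i-1$ constraints of an instance, a fresh tuple and further random tuples. The worst index can be built into the circuit, and Lemma \ref{lem:predict} applies.

For an input bit $X_v$, the loss is at least the entropy of $X_v$ given $\mathcal G$, all outputs and all other inputs. If flipping $v$ changes no output, then $X_v$ is uniform given these data. This event is determined by $\mathcal G$ and the other inputs, and its probability tends to $e^{-\alpha W(1)}\ge\zeta$. So the loss is at least $h'$ for large $n$. Write $h_i$ for $h$ or $h'$, according to the type of $Z_i$.

\emph{Extraction.} We follow \cite{HRV}. Take $n$ independent copies of $(\mathcal G,Z)$. The hypergraphs are public, and the $n^2$ input bits form the seed. Write the copies of $Z$ as the rows of a matrix over $\mathbb F_2$. Apply to column $i$ an independent public linear-size hash function with $\lfloor(h_i-3\eps)n\rfloor$ output bits. By \eqref{eq:gap}, the total output length exceeds $n^2$ by $\Omega(n^2)$.

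Fix $i$, and reveal the hypergraphs and the earlier columns. By the pseudoentropy theorem and a hybrid argument over the rows, column $i$ is indistinguishable from a column whose entries are independent across rows and have conditional entropy at least $h_i-\eps$. This holds for any prescribed polynomial size and inverse polynomial advantage.

The information content of a bit has uniformly exponential tails. So the substituted column is exponentially close to having conditional min-entropy $(h_i-2\eps)n$. By the leftover hash lemma, its hash is exponentially close to uniform given the revealed data and the hash function. Replacing the hashed columns by uniform strings, from the last to the first, shows that the whole output is pseudorandom.

\emph{Locality.} The generator is a $k$-local map followed by a circuit of $O(n^2)$ XOR gates, whose outputs we take to be distinct gates. We encode this circuit as in \cite{AIK,Ap17}. Let $z_w$ be the value at node $w$. Put $r_w=0$ at the output gates, and let $r_w$ be a new seed bit at every other node. The new generator emits $z_w\oplus r_w$ for each input node $w$. For each gate $w$, it emits the XOR of $r_w$ and the masks of the predecessors of $w$.

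The emitted string is the image of $(z_w\oplus r_w)_w$ under a public invertible triangular linear map. The latter string consists of the old output together with independent uniform bits. So the new output is pseudorandom. Each of its bits depends on at most $k+1$ seed bits. The seed and the output have both grown by the same number $O(n^2)$ of bits, so the stretch is still linear.
\end{proof}

\end{document}
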